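# Menu design and the width of identification sets in choice modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed multinomial logit model with an unrestricted mixing distribution, the share of an alternative in a menu that was never offered is only partially identified. We ask which menus should be offered so that the identified interval shrinks quickly with the number $T$ of choices per individual, and we classify all menu families. The worst-case width equals one, is of order $T^{-2}$, or is exponentially small. The last case occurs exactly when every pair in the target menu, including the pairs that omit the alternative of interest, lies in an offered submenu of it. For a target menu of $n+1$ alternatives and offered menus of size $k$, the smallest worst-case width is $\{(\sqrt n-\sqrt{k-1})/(\sqrt n+\sqrt{k-1})\}^T$ up to a factor of four, and every balanced incomplete block design attains this rate. Allowing smaller menus as well reduces the required panel length from order $\sqrt{n/k}$ to order $\lceil\sqrt n/k\rceil$. Finally, we determine the minimax estimation error from $N$ individuals up to constants in the exponent.

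## 1 Introduction

Choice experiments often show each respondent a sequence of small menus in order to predict demand under a large one. If all respondents follow the same multinomial logit (MNL) model, any connected family of menus identifies the utilities, and hence every counterfactual share. If utilities vary arbitrarily across respondents, this is no longer so. Scheid, Wan, Aridor, Kallus and Bibaut (2026) study this mixed MNL model with $T$ choices per individual. They take the menus as given, express the bounds on a counterfactual share as linear programs, and conduct inference on those bounds. They close by suggesting that menus be selected to narrow the identified set.

We ask how narrow the set can be made, and by which menus. Consider the share of alternative $y$ in the menu $\{y,1,2\}$. It seems enough to offer $\{y,1\}$ and $\{y,2\}$. An individual who selects $y$ from these menus with probabilities $p_1$ and $p_2$ selects it from the full menu with probability
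$$\frac{p_1p_2}{p_1+p_2-p_1p_2}.$$
Her behavior on $\{1,2\}$ is also determined by $p_1$ and $p_2$, so this third menu appears redundant. Nevertheless, adding it changes the worst-case width from order $T^{-2}$ to order $(3-2\sqrt2)^T$. At $T=10$, the width is above $10^{-3}$ without the third menu and below $10^{-7}$ with it. The reason is that the displayed function is singular at $p_1=p_2=0$, and comparing the two competitors removes the singularity.

This example is an instance of a complete classification (Theorem 1). The same combinatorial condition decides whether the width decays exponentially at each population with a positive continuous density (Theorem 2). We then find optimal families of menus of a given size (Theorem 3), show that mixing menu sizes does strictly better (Theorem 4), and determine the panel length needed for estimation (Theorem 5).

Two constructions drive the results. The upper bounds come from a winner-stays experiment, in which the last chosen alternative is carried into the next menu. Each individual then follows a reversible Markov chain whose stationary law is her counterfactual choice distribution. When all pairs are offered, the spectral gap is bounded below uniformly in her utilities, so one polynomial extrapolates every individual's chain to stationarity. The lower bounds come from explicit pairs of populations, supported on a line segment, that generate identical data.

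### Related literature

**Identified sets in long panels.** Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) give conditions under which bounds on average effects in binary logit panels shrink exponentially in $T$. The latter use polynomial approximation and the classical moment problem. Beyhum et al. (2026) obtain exponentially small bias in general nonlinear panels under regularity conditions. Aiyer and Shao (2026) show that order $\log(1/\Delta)$ repeated comparisons are necessary and sufficient to resolve a gap $\Delta$ in mean utility in a heterogeneous Bradley–Terry model with bounded utilities. We allow unbounded heterogeneity of any dimension, characterize the designs for which exponential decay holds, and obtain the optimal exponent for each menu size.

**Small menus.** With one choice per individual, Chierichetti et al. (2024) show that menus of size up to order $\sqrt n$ are necessary and sufficient to predict the choice probabilities of a random utility model to constant accuracy. Theorem 4 extends this threshold to every $T$. Its lower bound adapts approximate inclusion–exclusion (Linial and Nisan, 1990), using the nodes of Špalek (2008). Its upper bound needs a different argument, because logit noise is redrawn at each choice and a tournament of small menus does not reproduce a large one.

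**Markov chains on alternatives.** For pairs, the winner-stays chain is that of Barker (1965). Chains of this kind are used to estimate a single MNL model (Maystre and Grossglauser, 2015; Negahban, Oh and Shah, 2017) and to sample from one (Fotakis, Kalavasis and Tzamos, 2022). We use them to construct feasible points of the dual program of Scheid et al. (2026).

**Approximation theory.** Chebyshev acceleration (Golub and Varga, 1961), its counterpart without a spectral gap (Nemirovsky, 1992), and extremal rational functions with prescribed poles (Akhiezer, 1956) are classical. The populations in Lemma 1 are smoothed versions of the measures of Clark (1972). The estimation lower bound uses moment matching as in Wu and Yang (2016).

### Notation

We write $[J]=\{1,\dots,J\}$. For $x\in\mathbb R^J$ and $A\subseteq[J]$, let $x_A=\sum_{j\in A}x_j$. The indicator vector of $A$ is $\mathbf 1_A$, and $e_j=\mathbf 1_{\{j\}}$. For $\kappa>1$, let
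$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\exp\{-2\operatorname{artanh}(\kappa^{-1/2})\}.$$
Then $\rho(\kappa)\le e^{-2/\sqrt\kappa}$, and $\rho(\kappa)\ge e^{-3/\sqrt\kappa}$ for $\kappa\ge2$. The Chebyshev polynomial of degree $d$ is $\operatorname{Ch}_d$. It is bounded by one on $[-1,1]$ and satisfies
$$\operatorname{Ch}_d\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{\rho(\kappa)^d+\rho(\kappa)^{-d}}2. \tag{1}$$

## 2 Setting

**Preferences and choice kernel.** A preference is a vector $\beta\in\mathbb R^J$, which we identify with its weights $x_j=e^{\beta_j}$. A menu is a nonempty set $A\subseteq[J]$. An individual selects $j\in A$ with probability
$$s(\beta,A,j)=x_j/x_A.$$
She draws $\beta$ once from an unrestricted distribution $Q$, and her choices are independent given $\beta$ and the menus.

**Target.** Fix a menu $S$ with $n+1\ge3$ elements and an alternative $y\in S$. The target is
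$$\psi(Q)=\int g\,dQ,\qquad g=x_y/x_S.$$

**Menu families.** Let $\mathcal H$ be a nonempty family of menus with $S\notin\mathcal H$. Let $\mathcal V_T$ be the linear span of the products of at most $T$ functions $s(\cdot,A,j)$, with $A\in\mathcal H$ and $j\in A$. It contains the constants. We write $Q\sim_TQ'$ if $Q$ and $Q'$ give the same integral to every element of $\mathcal V_T$. Equivalently, they generate the same joint choice probabilities for every $T$-tuple of menus from $\mathcal H$.

**Definition 1** (Width). Let $w_T(Q)$ be the length of the identification set $\{\psi(Q'):Q'\sim_TQ\}$. The worst-case width is $W_T=\sup_Qw_T(Q)$.

**Remark 1.** Distributions with $Q\sim_TQ'$ remain indistinguishable when menus are selected adaptively. The likelihood of an individual's record is still a product of $T$ kernels and of factors free of $\beta$. Our lower bounds therefore apply to every experiment of length $T$ that uses $\mathcal H$.

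At the other extreme, suppose that everyone faces one fixed list containing each menu $T$ times. The worst-case width then lies between $W_{|\mathcal H|T}$ and $W_T$, so the classification below also applies to this design.

**Remark 2.** Our upper bounds hold for every submodel, including low-rank models and models with random coefficients on product features. Our lower bounds are stated for unrestricted utilities.

## 3 Classification of menu families

**Definition 2** (Covered pairs). A pair $\{i,j\}\subseteq S$ is *covered* if $\{i,j\}\subseteq A\subseteq S$ for some $A\in\mathcal H$.

A *weighting* assigns a number $\omega_A\ge0$ to each $A\in\mathcal H$ contained in $S$. Its *load* is $\max_{i\in S}\sum_{A\ni i}\omega_A$, and we write $\omega_{ij}=\sum_{A\ni i,j}\omega_A$. Let $\kappa_{\mathcal H}$ be the least load subject to $\omega_{ij}\ge1$ for all pairs in $S$. Let $\kappa_y$ be the least load subject to these constraints for the pairs containing $y$. Each is the value of a finite linear program, and is finite when the relevant pairs are covered.

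**Theorem 1.** *For every $T\ge1$, the following hold.*

*(a) If some pair containing $y$ is not covered, then $W_T=1$.*

*(b) If every pair containing $y$ is covered, but some other pair is not, then*
$$\frac{e^{-2}}{(T+1)^2}\le W_T\le\frac{\kappa_y}{(T+1)^2}.$$

*(c) If every pair is covered, then*
$$\prod_{k\in\mathcal K}\rho\Big(\frac n{k-1}\Big)^T\le W_T\le4\rho(\kappa_{\mathcal H})^T,$$
*where $\mathcal K$ is the set of sizes $k\ge2$ of the menus $A\in\mathcal H$ with $y\in A\subseteq S$.*

**Remark 3.** Menus that contain an alternative outside $S$ do not affect the classification, because individuals may almost always choose that alternative. Comparing a focal product with each rival in turn falls under (b). A round robin falls under (c).

The slow rates are not confined to unusual populations.

**Theorem 2.** *Suppose that $Q$ has a positive continuous density on $\mathbb R^J$.*

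*(i) If every pair is covered, then $w_T(Q)$ decays exponentially. Otherwise, $T^{-1}\log w_T(Q)\to0$.*

*(ii) If $Q$ is Gaussian and $\mathcal H$ falls under case (b), then $\log\{1/w_T(Q)\}$ is of exact order $(\log T)^2$ as $T\to\infty$.*

## 4 Optimal menu families

**Menus of one size.** A balanced incomplete block design (BIBD) on $S$ is a collection of $k$-subsets of $S$, called blocks, such that every pair lies in the same positive number of blocks. The collection of all $k$-subsets is always an example.

**Theorem 3.** *Let $2\le k\le n$ and $T\ge1$, and suppose that every menu in $\mathcal H$ has size $k$. Then*
$$W_T\ge\left(\frac{\sqrt n-\sqrt{k-1}}{\sqrt n+\sqrt{k-1}}\right)^T.$$
*If $\mathcal H$ contains the blocks of a BIBD on $S$, then $W_T$ is at most four times this quantity.*

**Example 1.** For seven alternatives and menus of size three, the seven lines of the Fano plane give $W_T\le4(2-\sqrt3)^T$. No experiment using all 35 triples, adaptive or not, has worst-case width below $(2-\sqrt3)^T$.

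**Remark 4.** The lower bound comes from populations of the red bus/blue bus type. Each individual gives the same utility to all $n$ competitors, and only the relative utility of $y$ varies. Under a BIBD, unrestricted heterogeneity in $n$ dimensions therefore widens the worst-case interval by at most a factor of four relative to this one-dimensional heterogeneity.

**Menus of several sizes.** Smaller menus carry information that menus of size $k$ do not.

**Theorem 4.** *Let $2\le k\le n$, $r=\lfloor k/2\rfloor$ and $T\ge1$. If every menu in $\mathcal H$ has size at most $k$, then*
$$W_T\ge1-14(kT)^2/n.$$
*If $\mathcal H$ contains every subset of $S$ of size between $2$ and $k$, then*
$$W_T\le4\exp\big(-T\max\{2r/\sqrt n,\ r^2/n\}\big).$$

Fix a desired width in $(0,1)$. By Theorem 3, menus of size exactly $k$ require a panel length of order $\sqrt{n/k}$. By Theorem 4, menus of size at most $k$ require order $\lceil\sqrt n/k\rceil$. For $k$ of order $\sqrt n$, these are $n^{1/4}$ choices and a bounded number of choices, respectively.

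## 5 Estimation

In this section, menus are $k$-subsets of $S$, and $\kappa=n/(k-1)\ge2$. We sample $N\ge2$ individuals independently from $Q$. Let
$$\mathcal R_{N,T}=\inf\sup_Q\mathbb E_Q|\hat\psi-\psi(Q)|.$$
The infimum is over all estimators and all experiments, possibly randomized and adaptive, with at most $T$ choices per individual.

**Winner-stays experiment.** Fix a BIBD on $S$. For each individual, set $X_0=y$. At time $t=1,\dots,T$, offer a uniformly drawn block containing $X_{t-1}$, and let $X_t$ be the choice. Let $\hat m_t$ be the fraction of individuals with $X_t=y$.

**Estimator.** Set
$$d=\min\{T,\lceil(\log N)/8\rceil\},\qquad \ell=\lfloor T/d\rfloor,\qquad\gamma=(1-1/\kappa)^\ell,$$
and define
$$\sum_{t=0}^dc_tz^t=\frac{\operatorname{Ch}_d(2z/\gamma-1)}{\operatorname{Ch}_d(2/\gamma-1)},\qquad\hat\psi=\sum_{t=0}^dc_t\hat m_{t\ell}. \tag{2}$$

**Theorem 5.** *Let*
$$M=\min\Big\{\frac T{\sqrt\kappa},\ \sqrt{\frac{T\log N}\kappa},\ \log N\Big\}.$$
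*There is a universal constant $c>0$ such that*
$$c\,e^{-72M}\le\mathcal R_{N,T}\le8e^{-M/8},$$
*and the estimator (2) satisfies the upper bound. Moreover, for every $Q$,*
$$0\le\mathbb E_Q\hat m_T-\psi(Q)\le e^{-T/\kappa}.$$

**Remark 5.** When $T\ge\kappa\log N$, the binomial proportion $\hat m_T$ has bias at most $1/N$. A binomial confidence interval, extended by $1/N$, is then valid for every $Q$, with no nondegeneracy condition.

Conversely, Theorem 5 shows that risk of order $N^{-1/2}$ requires $T$ to be at least of order $\kappa\log N$. The identified set already has width $N^{-1/2}$ when $T$ is of order $\sqrt\kappa\log N$. Estimation thus needs a panel that is longer by a factor of order $\sqrt\kappa$.

## 6 Conclusions

The rate at which repeated choices identify a counterfactual share depends on which pairs are offered together within the target menu. Exponential decay requires comparisons among the competitors of the alternative of interest. For a fixed menu size, balanced incomplete block designs are optimal up to a factor of four at every panel length.

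We have not determined the exact exponent when sizes are mixed. For all menus of size at most $k\le n/2$, Theorems 1 and 4 place it between orders $\max\{k/\sqrt n,k^2/n\}$ and $k^{3/2}/\sqrt n$. The constants in the exponent of Theorem 5 are also not sharp.

## References

Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.

Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics* 18.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

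Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A. and Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *NeurIPS* 37.

Clark, D. N. (1972). One dimensional perturbations of restricted shifts. *Journal d'Analyse Mathématique* 25.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Fotakis, D., Kalavasis, A. and Tzamos, C. (2022). Perfect sampling from pairwise comparisons. arXiv:2211.12868.

Golub, G. H. and Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10.

Maystre, L. and Grossglauser, M. (2015). Fast and accurate inference of Plackett–Luce models. *NeurIPS* 28.

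Negahban, S., Oh, S. and Shah, D. (2017). Rank centrality: ranking from pairwise comparisons. *Operations Research* 65.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.

Scheid, A., Wan, J., Aridor, G., Kallus, N. and Bibaut, A. (2026). Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

## Appendix A. Supporting lemmas

### A.1 Populations on a segment

Let $u,v\in[0,\infty)^J$ satisfy $u_S=v_S$, and suppose that $u+v$ has positive coordinates. Define
$$x(\theta)=\frac{1+\cos\theta}2\,u+\frac{1-\cos\theta}2\,v,\qquad\zeta_A=\frac{\sqrt{v_A}-\sqrt{u_A}}{\sqrt{v_A}+\sqrt{u_A}}.$$
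For almost every $\theta\in[0,2\pi]$, the vector $x(\theta)$ is positive and hence defines a preference. Note that $|\zeta_A|\to1$ when $u_A/v_A$ tends to $0$ or $\infty$. We write $g(u)=u_y/u_S$ and $g(v)=v_y/v_S$.

**Lemma 1.** *Let $B$ be a finite product of factors $(z-\zeta)/(1-\zeta z)$ with $\zeta\in(-1,1)$. Suppose that $B$ vanishes to order at least $T$ at every $\zeta_A\in(-1,1)$, $A\in\mathcal H$. Put $\Theta(z)=zB(z)$. For $m\ge1$, let $\nu_m$ be the image of the signed measure $\operatorname{Re}\{\Theta(e^{\mathrm i\theta})^m\}\,d\theta/2\pi$ under $\theta\mapsto x(\theta)$.*

*(i) The measure $\nu_m$ annihilates $\mathcal V_T$, and*
$$\int g\,d\nu_m=\tfrac14\{g(u)-g(v)\}B(0)\,1\{m=1\}.$$

*(ii) Let*
$$\Delta=|g(u)-g(v)|\prod_{\zeta\in\{\zeta_A:A\in\mathcal H\}}|\zeta|^T,$$
*where the product is over distinct values. For each $a\in(0,1)$, there are distributions $Q_+\sim_TQ_-$ on the open segment from $u$ to $v$ with $|\psi(Q_+)-\psi(Q_-)|=a\Delta$. In particular, $W_T\ge\Delta$.*

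*Proof.* (i) If $|\zeta_A|=1$, then $u_A=0$ or $v_A=0$, and the kernels of $A$ are constant on the open segment. Otherwise, put $z=e^{\mathrm i\theta}$. Since $4z\,x(\theta)=(1+z)^2u-(1-z)^2v$,
$$\frac{x_j(\theta)}{x_A(\theta)}=\frac{(1+z)^2u_j-(1-z)^2v_j}{(\sqrt{u_A}+\sqrt{v_A})^2(z-\zeta_A)(1-\zeta_Az)}.$$
In the closed unit disc, this function has at most a simple pole, at $\zeta_A$.

It follows that, for $h\in\mathcal V_T$, the function $h\Theta^m$ extends holomorphically to the closed disc and vanishes at $0$. Its mean over the circle is therefore zero. As $h$ is real on the circle, $\int h\,d\nu_m=0$.

Because $u_S=v_S$, the function $g(x(\theta))$ equals a constant plus $\frac12\{g(u)-g(v)\}\cos\theta$. The mean of $\Theta^m\cos\theta$ over the circle is $\frac12B(0)1\{m=1\}$. This proves (i).

(ii) Take $B$ with a zero of order exactly $T$ at each distinct $\zeta_A\in(-1,1)$, and no other zeros. Since $|\Theta|=1$ on the circle,
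$$f_\pm=1+2\sum_{m\ge1}(\pm a)^m\operatorname{Re}\Theta^m=\frac{1-a^2}{|1\mp a\Theta|^2}$$
are probability densities with respect to $d\theta/2\pi$. Let $Q_\pm$ be the corresponding laws of $x(\theta)$. Then $Q_+-Q_-=4\sum_{m\text{ odd}}a^m\nu_m$, and (i) gives the claim. ∎

### A.2 Spectral bounds

Fix $\beta$ and let $\pi_j=x_j/x_S$ for $j\in S$, so that $g=\pi_y$. Equip $\mathbb R^S$ with the inner product $\langle f,f'\rangle=\sum_j\pi_jf_jf'_j$. The order $\preceq$ refers to this inner product, and $\mathbf 1$ is the constant vector. For a menu $A\subseteq S$, define
$$(D_Af)_i=1\{i\in A\}\Big(f_i-\sum_{j\in A}s(\beta,A,j)f_j\Big).$$
This is the orthogonal projection onto the vectors that are supported in $A$ and orthogonal to $\mathbf 1$. Hence $0\preceq D_A\preceq D_S$, and
$$\langle f,D_Af\rangle=\frac1{\pi_A}\sum_{\{i,j\}\subseteq A}\pi_i\pi_j(f_i-f_j)^2\le\sum_{i\in A}\pi_if_i^2. \tag{3}$$

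Let $L=\sum_A\omega_AD_A$, where the sum is over the menus of $\mathcal H$ contained in $S$. The coefficients $\omega_A$ are real and do not depend on $\beta$. Put $\phi=e_y/\sqrt{\pi_y}$. Let $\mu_\beta$ be the spectral measure of $L$ at the vector $D_S\phi$. It has mass $1-g$ and is supported on the spectrum of $L$ restricted to $\mathbf 1^\perp$.

**Lemma 2.** *For a polynomial $q$ of degree at most $T$, the matrix entry $q(L)_{yy}$ belongs to $\mathcal V_T$, and*
$$q(L)_{yy}=q(0)\,g+\int q\,d\mu_\beta. \tag{4}$$
*If $\kappa>1$ and $D_S\preceq L\preceq\kappa D_S$ for every $\beta$, then $W_T\le4\rho(\kappa)^T$.*

*Proof.* The entries of $L$ belong to $\mathcal V_1$, which gives the first claim. Identity (4) follows from $q(L)_{yy}=\langle\phi,q(L)\phi\rangle$, the decomposition $\phi=\sqrt{\pi_y}\,\mathbf 1+D_S\phi$, and $L\mathbf 1=0$.

For the last claim, take
$$q(\lambda)=\operatorname{Ch}_T\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/\operatorname{Ch}_T\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
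Then $q(0)=1$, and $|q|\le2\rho(\kappa)^T$ on $[1,\kappa]$ by (1). Thus $|q(L)_{yy}-g|\le2\rho(\kappa)^T$ for every $\beta$. Equivalent distributions give the same integral to $q(L)_{yy}$, so their targets differ by at most $4\rho(\kappa)^T$. ∎

**Lemma 3.** *If $\omega$ is a weighting with load $\kappa$, then $0\preceq L\preceq\kappa D_S$. In addition:*

*(i) If $\omega_{ij}\ge1$ for all pairs, then $L\succeq D_S$.*

*(ii) If $\omega_{yj}\ge1$ for all $j\in S\setminus\{y\}$, then $L\succeq gD_S$ and $\int\lambda^{-1}d\mu_\beta(\lambda)\le1$.*

*Proof.* It suffices to consider $f\perp\mathbf 1$. By (3) and $\pi_A\le1$,
$$\sum_{\{i,j\}\subseteq S}\omega_{ij}\pi_i\pi_j(f_i-f_j)^2\le\langle f,Lf\rangle\le\kappa\langle f,f\rangle.$$
This gives the first claim. It also gives (i), by (3) with $A=S$.

Under (ii), keeping only the pairs that contain $y$ yields
$$\langle f,Lf\rangle\ge\pi_y\sum_j\pi_j(f_y-f_j)^2=\langle\phi,f\rangle^2+g\langle f,f\rangle.$$
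Hence $L\succeq gD_S$, and $L$ is invertible on $\mathbf 1^\perp$. For $f=L^{-1}D_S\phi$, both $\langle f,Lf\rangle$ and $\langle\phi,f\rangle$ equal $\int\lambda^{-1}d\mu_\beta$. This integral is therefore at least its own square, so it is at most one. ∎

## Appendix B. Proofs of the classification results

### B.1 Proof of Theorem 1

In Steps 1–3, we apply Lemma 1(ii) and let $\eta\downarrow0$. Each alternative outside $S$ has weight $1/\eta$ in $u$ and weight $0$ in $v$. Thus $|\zeta_A|\to1$ whenever $A\not\subseteq S$. We specify $u$ and $v$ on $S$, and examine the menus $A\in\mathcal H$ contained in $S$.

**Step 1: Case (a).** Let $\{y,j\}$ be uncovered. Take
$$u=e_y+\eta\mathbf 1_{S\setminus\{y,j\}},\qquad v=u_Se_j.$$
If $j\notin A$, then $v_A=0$. If $j\in A$, then $y\notin A$, so $u_A\to0$ while $v_A\ge1$. Hence every $|\zeta_A|$ tends to one. Since $g(u)\to1$ and $g(v)=0$, we obtain $W_T=1$.

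**Step 2: Lower bound in (b).** Let $\{i,j\}$ be uncovered, let $E=S\setminus\{y,i,j\}$, and fix $\epsilon\in(0,1)$. Take
$$u=\epsilon(e_y+\eta\mathbf 1_E)+(1-\epsilon)(1+\eta|E|)e_i,\qquad v=e_j+\eta\mathbf 1_E.$$
Then $u_S=v_S$, $g(u)\to\epsilon$ and $g(v)=0$.

If $i\in A$, then $j\notin A$ and $|\zeta_A|\to1$. The same limit holds if $i\notin A$ and $A$ contains exactly one of $y$ and $j$. Every remaining menu has $u_A=\epsilon v_A$, so these menus contribute the single value $\zeta_A=\rho(1/\epsilon)$.

Therefore $W_T\ge\epsilon\rho(1/\epsilon)^T$. For $\epsilon=(T+1)^{-2}$, we have $\rho(1/\epsilon)^T=(1+2/T)^{-T}\ge e^{-2}$.

**Step 3: Lower bound in (c).** Take $u=e_y$ and $v=\mathbf 1_{S\setminus\{y\}}/n$, so that $g(u)-g(v)=1$. A menu of size $k\ge2$ containing $y$ has $|\zeta_A|=\rho(n/(k-1))$, and $\zeta_A$ depends only on $k$. Every other menu has $|\zeta_A|=1$. This gives the bound. The argument applies to every family $\mathcal H$, whether or not all pairs are covered.

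**Step 4: Upper bound in (c).** A weighting with all $\omega_{ij}\ge1$ and load at most one could charge only $S$. Since $S\notin\mathcal H$, we have $\kappa_{\mathcal H}>1$. Now apply Lemma 3(i) and Lemma 2.

**Step 5: Upper bound in (b).** Take a weighting that attains $\kappa_y$, and let
$$q(\lambda)=\frac{\kappa_y\{1-\operatorname{Ch}_{T+1}(1-2\lambda/\kappa_y)\}}{2(T+1)^2\lambda}.$$
This is a polynomial of degree $T$. It has $q(0)=1$, because $\operatorname{Ch}_{T+1}'(1)=(T+1)^2$. On $(0,\kappa_y]$, it satisfies $0\le q(\lambda)\le\kappa_y(T+1)^{-2}\lambda^{-1}$. By (4) and Lemma 3(ii),
$$0\le q(L)_{yy}-g\le\kappa_y(T+1)^{-2}$$
for every $\beta$. Since $q(L)_{yy}\in\mathcal V_T$, the bound follows. ∎

### B.2 Proof of Theorem 2

If every pair is covered, Theorem 1(c) gives exponential decay. Suppose that $\{i,j\}$ is uncovered. This pair may contain $y$.

**Step 1: A family of segments.** For $0<\epsilon\le1/(6J)$, let
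$$u=e_i+\epsilon\mathbf 1_{S\setminus\{i,j\}}+\epsilon^{-1}\mathbf 1_{[J]\setminus S},\qquad v=u_Se_j.$$
For $\xi\in[\epsilon^2,2\epsilon^2]^J$, put $u'=u+\xi$ and $v'=v+\xi$. Then $u'_S=v'_S\le2$ and $|u'_y-v'_y|\ge\epsilon$. Each $A\in\mathcal H$ falls under at least one of three cases:

- If $j\notin A$, then $v'_A\le2J\epsilon^2$ and $u'_A\ge\epsilon$.
- If $j\in A\subseteq S$, then $i\notin A$, so $u'_A\le J\epsilon$ and $v'_A\ge1$.
- If $A\not\subseteq S$, then $u'_A\ge1/\epsilon$ and $v'_A\le2$.

In all cases, $|\zeta_A|\ge\rho(1/(2J\epsilon))\ge\exp(-3\sqrt{2J\epsilon})$.

Apply Lemma 1(i) to $(u',v')$ with $m=1$, using $T$ factors of $B$ for each menu. After a choice of sign, we obtain measures $\nu^\xi$, weakly continuous in $\xi$, that annihilate $\mathcal V_T$ and satisfy
$$\int g\,d\nu^\xi\ge\frac\epsilon8\exp\big(-3|\mathcal H|T\sqrt{2J\epsilon}\big).$$

**Step 2: Perturbing $Q$.** Let $\nu$ be the average of $\nu^\xi$ over uniform $\xi$. Its total variation measure is dominated by the law of $x(\theta)+\xi$, where $\theta$ is uniform and independent of $\xi$, and $x(\theta)$ is built from $(u,v)$. That law has density at most $\epsilon^{-2J}$ and is supported in $[\epsilon^2,\epsilon^{-2}]^J$. In the coordinates $\beta=\log x$, the measure $|\nu|$ thus has density at most $\epsilon^{-4J}$ and is supported in $\{\|\beta\|_\infty\le2\log(1/\epsilon)\}$.

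Let $f_\epsilon>0$ be the minimum of the density of $Q$ on this cube. Then $Q+f_\epsilon\epsilon^{4J}\nu$ is a probability measure that agrees with $Q$ on $\mathcal V_T$. Consequently,
$$w_T(Q)\ge\tfrac18f_\epsilon\,\epsilon^{4J+1}\exp\big(-3|\mathcal H|T\sqrt{2J\epsilon}\big).$$
Letting $T\to\infty$ and then $\epsilon\downarrow0$ proves (i). For Gaussian $Q$, the choice $\epsilon=T^{-2}$ gives $w_T(Q)\ge\exp\{-C(\log T)^2\}$ for large $T$.

**Step 3: Upper bound in (ii).** Take a weighting that attains $\kappa_y$, put $P=I-L/\kappa_y$, and let $m_t=\int(P^t)_{yy}\,dQ$. For $t\le T$, this number is the same under every $Q'\sim_TQ$.

Set $t=\lfloor(T-1)/2\rfloor$ and $\bar\mu=\int\mu_\beta\,dQ'$. By (4), the Cauchy–Schwarz inequality and Lemma 3(ii),
$$0\le m_t-\psi(Q')=\int\Big(1-\frac\lambda{\kappa_y}\Big)^td\bar\mu\le\Big\{\int\lambda\Big(1-\frac\lambda{\kappa_y}\Big)^{2t}d\bar\mu\Big\}^{1/2}=\{\kappa_y(m_{2t}-m_{2t+1})\}^{1/2}.$$
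We may evaluate the right-hand side under $Q$. Since $L\succeq gD_S$, we obtain
$$w_T(Q)^2\le\kappa_y\int e^{-2tg/\kappa_y}\,dQ.$$
On $\{\|\beta\|_\infty\le\frac14\log T\}$, we have $g\ge T^{-1/2}/J$. The complement has Gaussian probability at most $\exp\{-c(\log T)^2\}$ for large $T$. This proves (ii). ∎

## Appendix C. Proofs of the design results

### C.1 Proof of Theorem 3

The lower bound is Step 3 of Appendix B.1, with $\mathcal K\subseteq\{k\}$.

Suppose that every pair lies in $\lambda_0$ blocks of a BIBD. Counting the pairs through a point shows that each point lies in $\lambda_0n/(k-1)$ blocks. Giving each block weight $1/\lambda_0$ yields $\omega_{ij}=1$ and load $n/(k-1)$. Lemmas 2 and 3 give the upper bound. ∎

### C.2 Proof of Theorem 4

The upper bound applies Lemma 2 with coefficients $\omega_A$ that may be negative.

**Step 1: An identity.** Rank $S$ by sampling without replacement, with probabilities proportional to $x$. Equivalently, order independent exponential variables with rates $x_j$. The first-ranked element of any $A\subseteq S$ is then $j$ with probability $x_j/x_A$. Let $S_m$ be the set that remains after the first $m$ draws. We claim that, for $0\le l\le n-1$,
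$$\sum_{A\subseteq S,\ |A|=l+2}D_A=\sum_{m=0}^{n-1}\binom{n-1-m}l\,\mathbb E D_{S_m}. \tag{5}$$

For $i\ne j$, the $(i,j)$ entry of $-\mathbb ED_{S_m}$ is the probability that $j$ has rank $m+1$ and precedes $i$. On that event, exactly $\binom{n-1-m}l$ sets of size $l+2$ contain $i$ and have $j$ as their first-ranked element. The $(i,j)$ entry of each side of (5) is therefore minus the expected number of such sets. Both sides have zero row sums, which proves (5).

**Step 2: Reduction to a polynomial.** The functions $m\mapsto\binom{n-1-m}l$, $0\le l\le k-2$, span the polynomials of degree at most $k-2$. By (5), for any such polynomial $h$, the matrix
$$L=\sum_{m=0}^{n-1}h(m)\,\mathbb ED_{S_m}$$
is a linear combination of the $D_A$ with $2\le|A|\le k$. Its coefficients do not depend on $\beta$. If $h(0)=1$ and $h\ge0$, then $S_0=S$ and $0\preceq D_{S_m}\preceq D_S$ give
$$D_S\preceq L\preceq\kappa D_S,\qquad\kappa=\sum_{m=0}^{n-1}h(m).$$

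**Step 3: Choice of $h$.** Let $\varphi_i$ be the orthonormal polynomials for counting measure on $\{0,\dots,n-1\}$. The formulas for discrete Chebyshev polynomials (Szegő, 1975, §2.8) give
$$\varphi_i(0)^2=\frac{(2i+1)\{(n-1)!\}^2}{(n-1-i)!\,(n+i)!}=b_i-b_{i+1},\qquad b_i=\prod_{j=1}^i\frac{n-j}{n+j-1}.$$
Take
$$h=\Big\{\frac1{1-b_r}\sum_{i<r}\varphi_i(0)\varphi_i\Big\}^2.$$
It has degree at most $2r-2\le k-2$. It satisfies $h(0)=1$ and gives $\kappa=1/(1-b_r)>1$. Moreover,
$$\log\frac1{b_r}=\sum_{j=1}^r2\operatorname{artanh}\frac{2j-1}{2n-1}\ge\frac{r^2}n.$$

Write $\rho(\kappa)=e^{-2a}$, so that $\cosh^2a=1/b_r$. Since $\log\cosh^2a\le\min\{a^2,2a\}$, we get $2a\ge\max\{2r/\sqrt n,r^2/n\}$. Lemma 2 gives the upper bound.

**Step 4: Matching moments.** For the lower bound, let $d=kT$ and $c=\lfloor n/d^2\rfloor$. The claim is trivial if $c<2$, so assume $c\ge2$. On the $d+2$ nodes $\mathcal N=\{0,1\}\cup\{ci^2:1\le i\le d\}$, define
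$$a_m=\prod_{m'\in\mathcal N\setminus\{m\}}(m'-m)^{-1}.$$
These divided-difference weights annihilate polynomials of degree at most $d$. We have $a_0>0$, $a_1<0$, and
$$\frac{|a_{ci^2}|}{a_0}=\frac{2(d!)^2}{(ci^2-1)(d-i)!\,(d+i)!}\le\frac4{ci^2}.$$
These ratios sum to at most $7/c$.

Normalizing the positive and negative parts of $(a_m)$ gives two laws on $\{0,\dots,n\}$ with the same first $d$ moments. The first puts mass at least $1-7/c\ge1-14d^2/n$ at zero. The second puts no mass there.

**Step 5: The two populations.** Draw $m$ from either law, and then draw a uniform $m$-subset $F$ of $S\setminus\{y\}$. Set $x_y=1$, set $x_j=1/\eta$ for $j\in F$, and set $x_j=\eta$ otherwise.

A product of $T$ kernels depends on at most $d$ of the indicators $1\{j\in F\}$. It is thus a polynomial of degree at most $d$ in them, and its conditional mean given $m$ is a polynomial in $m$ of degree at most $d$. The two populations are therefore equivalent for every $\eta$. As $\eta\downarrow0$, we have $g\to1\{m=0\}$, which proves the lower bound. ∎

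## Appendix D. Proof of Theorem 5

**Step 1: The winner-stays chain.** Use the weighting of Appendix C.1. Given $\beta$, the process $(X_t)$ is a Markov chain with transition matrix $P=I-L/\kappa$. By Lemma 3, the spectrum of $P$ on $\mathbf 1^\perp$ lies in $[0,1-1/\kappa]$. Hence (4) gives $0\le(P^T)_{yy}-g\le e^{-T/\kappa}$, which proves the last claim.

**Step 2: Upper bound.** The polynomial in (2) equals one at $z=1$, and the spectrum of $P^\ell$ on $\mathbf 1^\perp$ lies in $[0,\gamma]$. By (4) and (1), the absolute bias of $\hat\psi$ is at most
$$2\rho\big(1/(1-\gamma)\big)^d\le2\exp(-2d\sqrt{1-\gamma}).$$
We have $1-\gamma\ge\frac12\min\{1,\ell/\kappa\}$ and $\ell\ge T/(2d)$. Therefore
$$2d\sqrt{1-\gamma}\ge\min\{d,\sqrt{Td/\kappa}\}\ge M/8.$$

Let $z_1,\dots,z_d\in(0,1)$ be the zeros of $\operatorname{Ch}_d(2z-1)$. Then
$$\sum_t|c_t|=\prod_i\frac{1+\gamma z_i}{1-\gamma z_i}\le\prod_i\frac{1+z_i}{1-z_i}=\operatorname{Ch}_d(3)\le6^d.$$
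The standard deviation of $\hat\psi$ is thus at most $6^dN^{-1/2}\le6N^{-1/4}\le6e^{-M/8}$. Adding the bias proves the upper bound.

**Step 3: A one-dimensional submodel.** Only alternatives in $S$ are offered, so we may take $[J]=S$. For $\tau\in(0,1)$, let $x^\tau_y=1-\tau$ and $x^\tau_j=\tau/(k-1)$ for $j\ne y$.

From a menu containing $y$, the individual chooses $y$ with probability $1-\tau$, and otherwise chooses uniformly among the rest. From any other menu, she chooses uniformly. Every experiment can therefore be simulated from $T$ conditionally independent Bernoulli$(\tau)$ variables per individual, together with external randomness.

Let $\delta\in[2/\kappa,1]$ and $\kappa'=1+(\kappa-1)\delta$, so that $\kappa\delta\le\kappa'\le\frac32\kappa\delta$. Apply Lemma 1(ii) with panel length $D$, $u=e_y$, $v=x^\delta/\kappa'$ and $a=1/2$. Here $g(u)-g(v)=\kappa\delta/\kappa'$, and every menu containing $y$ has $u_A/v_A=\kappa'$. We obtain two laws of $\tau$ on $(0,\delta)$ with the same first $D$ moments, whose targets differ by at least
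$$\tfrac13\exp\big(-3D/\sqrt{\kappa\delta}\big). \tag{6}$$

**Step 4: Lower bound.** We use Le Cam's two-point inequality. If two populations have targets $\Delta$ apart and data laws at total variation distance $\mathrm{TV}$, the maximum risk is at least $\Delta(1-\mathrm{TV})/2$.

If $T\le\log N$, then $M=T/\sqrt\kappa$. Take $\delta=1$ and $D=T$. The data laws coincide, and (6) gives $\mathcal R_{N,T}\ge e^{-3M}/6$.

If $T\ge\kappa\log N$, then $M=\log N$. Consider mixtures of two preferences with $g=1/4$ and $g=3/4$. Even when preferences are observed, estimating the target amounts to estimating a Bernoulli mean. Hence $\mathcal R_{N,T}\ge cN^{-1/2}=ce^{-M/2}$.

In the remaining case, $M=\sqrt{T\log N/\kappa}$. Take
$$\delta=\min\{1,2\log N/T\},\qquad D=\lceil22\log N\rceil.$$
Then $\kappa\delta\ge2$, $\delta\ge\log N/T$, and $4eT\delta\le D\le24\log N$.

The law of $T$ Bernoulli$(\tau)$ variables is the $T$-fold tensor power of $(1,0)+\tau(-1,1)$. Its coefficient of $\tau^m$ has $\ell_1$ norm at most $\binom Tm2^m$. The two mixtures from Step 3 are therefore at $\ell_1$ distance at most
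$$\sum_{m>D}\binom Tm(2\delta)^m\le\sum_{m>D}\Big(\frac{2eT\delta}m\Big)^m\le2^{-D}.$$
For $N$ individuals, this gives $\mathrm{TV}\le N2^{-D-1}\le1/2$. Since $3D/\sqrt{\kappa\delta}\le72M$, the bound (6) yields $\mathcal R_{N,T}\ge e^{-72M}/12$. ∎
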